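# Holography in Planar Neural Fields with Analytic Background: Reading and Writing Connectivity from a Single Patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a neural field can be read or rewritten from one arbitrarily small patch. The model is a nonlinear rate equation on a bounded planar domain, with finite conduction speed and initially at rest. Its connectivity is the sum of a real-analytic background, nonzero on the diagonal, and an engram carried by the synapses that do not touch the patch. For exact data, we prove that the activity and the applied current on the patch determine the firing rates everywhere, given the background. We also prove that the responses of the patch to its own stimulation determine both the background and any bounded engram. If the engram follows an additive spike-timing rule in covariance form, arbitrarily weak oscillatory stimulation of the patch brings any stable continuous engram arbitrarily close, in $L^2$, to any target in the same connected component of stable engrams. In odd dimensions with an exponential background, the first statement fails, and so does the second for linear fields. The proofs rest on an antilocality theorem for planar kernels with a conical singularity and arbitrary analytic coefficients. The results are qualitative: we give no bounds on noise sensitivity or writing time.

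## 1 Introduction

A memory is thought to be spread over many synapses, while a stimulus or an electrode reaches few of them. An old proposal reconciles these facts by comparing the cortex to a hologram. Interfering waves would write the memory, and any fragment of the tissue would give access to all of it [3, 4, 5].

Gosselin and Lotz [1] arrive at a related mechanism from a field theory of neurons and plastic connections. Their background connectivity decays exponentially with distance, and signals travel at finite speed. They argue that waves from external sources interfere and leave connected groups of cells, or engrams, which later signals reactivate. Their argument is qualitative, and it raises two questions. Which connectivities can interference write? How much of a stored connectivity can be recovered from a small region?

We answer both questions for a deterministic rate model built on the same delays, background states and plasticity traces. We assume that the background is real-analytic and nonzero on the diagonal, that the field starts at rest, and that the synapses to and from the patch keep their background values. In two dimensions, a patch of any size and position then has three properties.

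1. **It determines all the activity.** Given the background and the current applied to the patch, a recording there determines the firing rates everywhere. The currents and the engram elsewhere may be unknown and time-dependent (Theorem 3).
2. **It determines all the connectivity.** Weak stimulation and recording on the patch determine the background and an arbitrary bounded engram (Theorem 4).
3. **It can rewrite the engram.** Under an additive covariance rule with any exponential timing window, weak tones on the patch approximately realize every target in the connected component of stable engrams that contains the continuous initial one (Theorem 7).

The dimension matters. With the exponential background on a line or in a volume, some activities cannot be detected from the patch, and some engrams of arbitrary size are invisible to the linear response at every frequency (Theorem 5). The local wave approximation used in [1] also loses the first property.

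The mechanism is the conduction delay. At any nonzero frequency it gives the interaction kernel a singularity proportional to $|x-y|$. We prove that in the plane such a singularity forces *antilocality*: a nonzero source and the input it generates cannot both vanish on an open set (Theorem 1).

Section 2 reviews earlier work. Part I presents the model and the antilocality theorem. Part II treats reading, and Part III treats writing. Section 10 concludes, and two appendices contain the longer proofs.

## 2 Literature review

Three lines of research bear on these results.

The first concerns neural fields [6]. On a line, an exponential kernel with delays reduces to a wave equation [7]. In the plane it produces a power $3/2$ of a wave operator, which is commonly replaced by a local approximation [8]. Here that fractional power is the source of the phenomenon. Kernel reconstruction has been studied from activity observed over the field [9, 10], and adaptive observers estimate the kernels of measured populations [11]. The controllability results of [12] use inputs on the whole domain. Bombach and Ragni [13] stabilize fields from thick sets and ask for the geometric condition governing approximate controllability. Their model has no delays and we do not settle their question, but our results need no geometric condition on the patch.

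The second concerns plasticity induced by stimulation. The averaging of spike-timing rules is classical [14]. The selection of delays by oscillatory inputs was analysed in [15], and our formula (6) is of that type. Borra, Cocco and Monasson [16] compute stimuli that train finite rate networks. The sequel [2] develops the interference mechanism of [1] within its field formalism. We know of no earlier theorem that identifies, or steers, an arbitrary connectivity kernel of a neural field from a small patch.

The third concerns antilocality. It goes back to Riesz [17] and to Segal and Goodman [18], and is related to the Reeh–Schlieder theorem of quantum field theory [19]. Liess [20] treated powers of elliptic operators with analytic coefficients. García-Ferrero and Rüland [21] developed moment and branch-cut methods. For a purely exponential kernel, our Theorem 1 is a variant of these classical results. What it adds is arbitrary analytic dependence on both points, with no translation invariance and no underlying differential operator. The passage from antilocality to approximation, and then to uniqueness, is due to Ghosh, Salo and Uhlmann [22]. It was applied to nonlocal perturbations in [23, 24], and we follow it in Section 6.

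# Part I: The model and its antilocality

This part defines the field, its engrams and their dynamics, and states the analytic result on which the other parts rely.

## 3 Activity and connectivity

### 3.1 Activity

Let $\mathcal O\subset\mathbb R^d$ be open and connected, and let $X\subset\mathcal O$ be the closure of a bounded open set. The *patch* is an open ball $W\subset X$, and we assume that the compact set $\Omega=X\setminus W$ has nonempty interior. Except in Section 7, $d=2$. We write $r=|x-y|$ and choose units in which the conduction speed is $1$. The field obeys

$$\tau\partial_tu(t,x)+u(t,x)=\int_XT(t,x,y)\,\rho(t-r,y)\,dy+I(t,x),\qquad \rho=f(u),\tag{1}$$

with $\tau>0$ and $u=0$ for $t\le0$. Here $I$ is the external current, and $u$ and $\rho$ are the deviations of the potential and the firing rate from rest. The function $f$ is $C^2$ and Lipschitz, with $f(0)=0$ and $f'(0)=1$.

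For bounded $T$ and $I$, Picard iteration gives a unique solution, and $|u|\le Ce^{Ct}$. A norm without subscript is a supremum norm.

### 3.2 Background states and engrams

We write $T=T_0+E$. The *engram* $E$ is a real kernel that vanishes outside $\Omega\times\Omega$. The background is *admissible* if

$$T_0(x,y)=\mathsf t(x,y,|x-y|),\qquad \mathsf t(x,x,0)\neq0\ \text{ for all }x\in\mathcal O,\tag{2}$$

where $\mathsf t$ is real-valued and real-analytic near $\mathcal O\times\mathcal O\times[0,\infty)$.

Exponential and Gaussian kernels are admissible. So are the static connectivities of [1, Part II] in the absence of a threshold. They have the form

$$T_0(x,y)=\kappa e^{-r/\ell}\,\frac{a_1+Y(x)}{a_1+a_2+Y(x)+Y(y)}$$

with positive constants, and they satisfy (2) whenever $Y\ge0$ is analytic.

### 3.3 Connectivity dynamics

For $A_\pm,\tau_\pm>0$, define the traces

$$\rho_\pm(t,x)=A_\pm\int_0^\infty e^{-t'/\tau_\pm}\rho(t-t',x)\,dt'.$$

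In Part III the engram evolves by

$$\partial_tE(t,x,y)=\rho(t,x)\,\rho_+(t-r,y)-\rho_-(t,x)\,\rho(t-r,y),\qquad x,y\in\Omega.\tag{3}$$

This is the additive covariance form of the trace rule in [1, Section 4.2]. It omits the saturation, the soft bounds and the intermediate relaxation variable used there. Likewise, (1) is the standard rate equation and replaces the implicit activity equation of [1]. Our theorems concern (1) and (3).

### 3.4 Linear response

For a static engram $E$, let $\mathcal K^E$ be the delayed integral operator in (1). Its Laplace transform $K_s^E$ has kernel $(T_0+E)e^{-sr}$. The linear response is

$$R^E(s)=(1+\tau s-K^E_s)^{-1}.$$

We call $E\in L^2(\Omega^2)$ *stable* if this inverse exists on $L^2(X)$ whenever $\operatorname{Re}s\ge0$. Let $\mathcal S$ be the set of stable engrams.

For $\operatorname{Re}s\ge0$, the Hilbert–Schmidt norm of $K_s^E$ is at most $\|T_0+E\|_{L^2}$. Only a compact set of $s$ therefore matters, and $\mathcal S$ is open in $L^2(\Omega^2)$. It contains the convex set $\{E:\|T_0+E\|_{L^2}<1\}$.

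## 4 Antilocality of delayed connections

**Theorem 1.** *Let $\mathcal O\subset\mathbb R^2$ be open and connected. Let $\mathsf k$ be a complex kernel on $\mathcal O\times\mathcal O$ that is real-analytic off the diagonal. Assume that near each point of the diagonal*

$$\mathsf k(x,y)=\mathsf A(x,y)+|x-y|\,\mathsf B(x,y),$$

*with $\mathsf A,\mathsf B$ real-analytic and $\mathsf B(x,x)\neq0$. Let $\mu$ be a complex measure with compact support in $\mathcal O$. If $\mu$ and $\mathsf k\mu=\int\mathsf k(\cdot,y)\,d\mu(y)$ both vanish on a nonempty open set, then $\mu=0$.*

The proof is in Appendix 1.

**Corollary 2.** *Let $T_0$ be admissible and $s\notin\mathbb R$.*

*(a) If a complex measure $\mu$ on $\Omega$ satisfies $K_s^0\mu=0$ on $W$, then $\mu=0$. The same holds for the transposed kernel.*

*(b) The functions $(K^0_sh)|_\Omega$ with $h\in C_c(W)$ are dense in $C(\Omega)$.*

*Proof.* Split $\mathsf t(x,y,r)e^{-sr}$ into its even and odd parts in $r$. This gives the form required by Theorem 1, with

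$$\mathsf B(x,x)=\partial_r\mathsf t(x,x,0)-s\,\mathsf t(x,x,0).$$

The imaginary part of this number is nonzero. The transpose of $T_0$ is also admissible, so (a) follows. A measure that annihilates the functions in (b) is zero by (a) for the transpose. The Hahn–Banach theorem gives (b). ∎

# Part II: Reading the field from a patch

We first recover the firing rates and then the connectivity. We then show what fails in odd dimensions.

## 5 Determination of the activity

**Theorem 3.** *Let $u_1,u_2$ solve (1) with the same admissible background. Let their engrams and currents be bounded, possibly time-dependent, and otherwise arbitrary.*

*(a) If $u_1=u_2$ and $I_1=I_2$ on $(0,\infty)\times W$, then $f(u_1)=f(u_2)$ almost everywhere on $(0,\infty)\times X$.*

*(b) Let $T_0=\kappa e^{-r/\ell}$. If $u_1=u_2$ and $I_1=I_2$ on $(0,t_0)\times W$, then $f(u_1)=f(u_2)$ at almost every $(t,y)$ with $t+\operatorname{dist}(y,W)<t_0$.*

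The region in (b) consists exactly of the events whose signals reach the patch before $t_0$.

*Proof.* Let $g=f(u_1)-f(u_2)$, which vanishes on $W$ during the recording. The engrams vanish for $x\in W$. Subtracting the two equations gives

$$\int_\Omega T_0(x,y)\,g(t-r,y)\,dy=0,\qquad x\in W.\tag{4}$$

(a) For $\operatorname{Re}s$ large, the Laplace transform satisfies $K_s^0\hat g(s)=0$ on $W$. Corollary 2 gives $\hat g(s)=0$ for nonreal $s$, and hence $g=0$.

(b) We view the sheet as a plane in a three-dimensional wave medium, as in the extension method of [25]. Put $G=e^{t/\ell}g\,1_\Omega$. By (4),

$$\int G(t-r,y)\,dy=0\qquad(x\in W,\ t<t_0).$$

This identity survives convolution in time with a mollifier supported in positive times, so we may assume that $G$ is smooth in $t$. Define

$$\Phi(t,x,z)=\int\frac{G(t-R,y)}{R}\,dy,\qquad R=\sqrt{r^2+z^2}.$$

Then $(\partial_t^2-\Delta_{x,z})\Phi=4\pi G\,\delta(z)$. In the plane we have

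$$(\partial_t^2-\Delta_x)\,G(t-r,y)=r^{-1}\partial_tG(t-r,y).$$

Hence $\partial_t\Phi(t,x,0)=0$ for $x\in W$ and $t<t_0$. The function $\Phi$ vanishes for $t<0$ and is even in $z$, so both of its Cauchy data vanish on $(-\infty,t_0)\times W\times\{0\}$.

By the Holmgren–John theorem [26], a solution of the wave equation in a half-space with these Cauchy data vanishes where $t+\operatorname{dist}((x,z),W\times\{0\})<t_0$. Apply this on both sides of the plane. Since $\Phi$ is locally integrable, it vanishes as a distribution in that region, and so does its source $G$. ∎

The delay cannot be dropped. With instantaneous transmission and a constant background, the patch receives only the spatial mean of $\rho$.

## 6 Determination of the connectivity

**Theorem 4.** *Consider two fields with the same $\tau$ and $f$, admissible backgrounds $T_{0,1},T_{0,2}$, and bounded static engrams $E_1,E_2$. Suppose that for every real $h\in C_c(W)$ and all small $\varepsilon>0$, the step current $\varepsilon h(x)1_{t>0}$ produces the same activity on $(0,\infty)\times W$ in both fields. Then $T_{0,1}=T_{0,2}$, and $E_1=E_2$ almost everywhere.*

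*If the background is known, a bounded stable engram is already determined by $1_WR^E(i\omega)1_W$ at any one frequency $\omega\ne0$.*

*Proof.* Write $K_j$ and $R_j$ for the operators of the two fields, and put $\lambda=1+\tau s$. By Gronwall's lemma, $u_j/\varepsilon$ converges on bounded time intervals to the solution of the linearized equation. Taking Laplace transforms of the limits gives

$$1_WR_1(s)1_W=1_WR_2(s)1_W\tag{5}$$

for $\operatorname{Re}s$ large.

*First step: the background.* Fix $\operatorname{Re}s$ and let $\operatorname{Im}s\to\infty$. We have

$$\lambda^2R_j-\lambda=K_j+K_j^2R_j,$$

and the last term is $O(1/|\lambda|)$ in Hilbert–Schmidt norm. By (5), $1_W(K_1-K_2)1_W$ tends to zero in that norm. But its norm does not depend on $\operatorname{Im}s$. Thus $T_{0,1}=T_{0,2}$ on $W\times W$. The complement of the diagonal in $\mathcal O^2$ is connected, so the backgrounds agree by analytic continuation.

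*Second step: the evoked activity.* From now on we use (5) at one nonreal $s$ only, which will also prove the last assertion. Let $h\in L^2(W)$ and $v_j=R_j(s)h$. On $W$ we have $v_1=v_2$ and $\lambda v_j-K_s^0v_j=h$. Corollary 2(a) gives $v_1=v_2$ on $X$. Therefore $(K_1-K_2)v_1=0$.

*Third step: the engram.* The restrictions $v_1|_\Omega$ are dense in $L^2(\Omega)$. Indeed, let $\phi\in L^2(\Omega)$ satisfy $\int\phi v_1=0$ for all $h$. Then $\psi=R_1(s)^{t}\phi$ vanishes on $W$. On $W$, the equation $(\lambda-K_1^t)\psi=\phi$ reduces to $(K_s^0)^t\psi=0$. Corollary 2(a) gives $\psi=0$, and so $\phi=0$.

The kernel $(E_1-E_2)e^{-sr}$ thus annihilates a dense subset of $L^2(\Omega)$, and $E_1=E_2$. ∎

## 7 Threads and volumes

**Theorem 5.** *Let $d$ be odd and $T_0=\kappa e^{-r/\ell}$.*

*(a) With $E=0$, equation (1) has solutions with $f(u)\not\equiv0$ for which $u$ and $I$ vanish on $W$ at all times.*

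*(b) Let $f(u)=u$. There is an infinite-dimensional vector space of smooth engrams that all give the same activity on $W$ as $E=0$, for every bounded current supported in $W$.*

*Proof.* Put $n=(d+1)/2$ and $a=\ell^{-1}+s$. The Fourier transform of $\kappa e^{-a|x|}$ is $\kappa_d\,a\,(a^2+|\xi|^2)^{-n}$, with $\kappa_d$ real. Since $n$ is an integer, this yields the differential identity

$$(a^2-\Delta)^n\,\kappa e^{-a|x|}=\kappa_d\,a\,\delta .$$

(a) Take a small nonzero $\psi\in C_c^\infty((0,\infty)\times\operatorname{int}\Omega)$ and put

$$\rho=\big((\ell^{-1}+\partial_t)^2-\Delta\big)^n\psi .$$

This function is nonzero, as its Fourier transform shows. The integral in (1) equals $\kappa_d(\ell^{-1}+\partial_t)\psi$. Set $u=f^{-1}(\rho)$, using the local inverse at $0$, and define $I$ by (1). Both $u$ and $I$ vanish outside the support of $\psi$.

(b) Choose balls $B_1,B_2\subset\operatorname{int}\Omega$ with disjoint closures. Let $\operatorname{Re}s$ be large, and put

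$$D_s=(1+\tau s)(a^2-\Delta)^n-\kappa_d\,a .$$

If $(1+\tau s-K_s^0)v=0$ on one of the balls, then $D_sv=0$ there, and $v$ is smooth there by ellipticity.

*First step: an operator independent of the frequency.* We construct a nonzero differential operator $\mathcal D$ on $B_1\times B_2$ that annihilates every function

$$w=e^{-sr}p(x)q(y)\quad\text{with}\quad D_sp=0,\ D_sq=0,$$

for all $s$ at once. The argument is a dimension count of the kind used in [27].

The equation $D_sp=0$ expresses $(1+\tau s)\partial_{x_d}^{2n}p$ through derivatives of order at most $2n$ and of lower order in $x_d$. The coefficients are real polynomials in $s$ of degree at most $2n+1$. Use this reduction repeatedly on $p$ and on $q$. For $|\gamma|\le N$, it writes $(1+\tau s)^N\partial^\gamma w$ as a combination of the terms

$$e^{-sr}s^j\,\partial^\alpha p\,\partial^\beta q,\qquad j\le(2n+3)N,\quad|\alpha|,|\beta|\le N,\quad\alpha_d,\beta_d<2n .$$

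The coefficients are real-valued analytic functions of $(x,y)$ that do not depend on $s$, $p$ or $q$.

There are $O(N^{2d-1})$ such terms and $\binom{N+2d}{2d}$ indices $\gamma$. For large $N$, the coefficient vectors are therefore linearly dependent over the field of quotients of analytic functions on $B_1\times B_2$. Clearing denominators gives $\mathcal D=\sum e_\gamma(x,y)\partial^\gamma\neq0$ with $\mathcal Dw=0$.

Let $E=\mathcal D^t\chi$ with $\chi\in C_c^\infty(B_1\times B_2)$ real. These engrams form an infinite-dimensional space, because $\mathcal D$ vanishes on no open set. Each of them satisfies $\iint Ew=0$.

*Second step: invisibility.* Let $h,h'$ be supported in $W$. Put $q=R^E(s)h$, $p=R^0(s)h'$ and $E_s=K^E_s-K_s^0$. Then $D_sp=0$ on $B_1$. Also,

$$(1+\tau s-K_s^0)q=h+E_sq$$

vanishes on $B_2$, because $E_sq$ is supported in $B_1$. Hence $D_sq=0$ on $B_2$. The resolvent identity and the symmetry of $K_s^0$ give

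$$\int h'\,\big(R^E(s)-R^0(s)\big)h=\iint E(x,y)\,e^{-sr}p(x)q(y)\,dx\,dy=0 .$$

Inverting the Laplace transform proves (b). ∎

Statement (a) also holds in any model that replaces (1) by a differential equation. In such a model, every smooth compactly supported activity is produced by a current that vanishes outside its support.

# Part III: Writing connectivity by interference

We now let the engram evolve by (3). We first study the traces left by single tones, and then combine them to reach a prescribed target.

## 8 Traces of oscillatory activity

For $\rho=\operatorname{Re}(v(x)e^{i\omega t})$ with $\omega>0$, the time average of the right side of (3) is

$$\Psi_{\omega,v}(x,y)=\tfrac12\operatorname{Re}\Big[\Lambda(\omega)\,e^{i\omega r}\,v(x)\overline{v(y)}\Big],\qquad \Lambda(\omega)=\frac{A_+\tau_+}{1-i\omega\tau_+}-\frac{A_-\tau_-}{1+i\omega\tau_-}.\tag{6}$$

The trace is quadratic in $v$, so reversing the stimulus does not reverse it. Traces can be added but not subtracted. The next lemma shows that sums are enough.

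**Lemma 6.** *Finite sums of the kernels $\Psi_{\omega,v}$, with $\omega>0$ and complex $v\in C(\Omega)$, are dense in the real space $L^2(\Omega^2)$. If $\operatorname{Re}\Lambda(\omega_0)=0$ for some $\omega_0>0$, the frequency $\omega_0$ alone suffices.*

The proof is in Appendix 2.

## 9 Reaching a prescribed engram

**Theorem 7.** *Let $T_0$ be admissible and $A_\pm,\tau_\pm>0$. Let $E_0\in C(\Omega^2)$ and $E_1\in L^2(\Omega^2)$ belong to the same connected component of $\mathcal S$. For every $\delta>0$ there is a current with $|I|\le\delta$, supported in $W$ and in a bounded time interval, with the following property. The solution of (1) and (3) with $E(0)=E_0$ is global, satisfies $|u|\le\delta$, and as $t\to\infty$,*

$$u(t)\to0\ \text{ and }\ E(t)\to E_\infty\ \text{ uniformly},\qquad\|E_\infty-E_1\|_{L^2}\le\delta .$$

*The current is a finite sequence of slowly modulated tones. If $\operatorname{Re}\Lambda(\omega_0)=0$ for some $\omega_0>0$, all the tones can have frequency $\omega_0$.*

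The coupled system has a unique local solution by Picard iteration, and this solution continues as long as it stays bounded. The proof has five steps.

### 9.1 First step: the planned path

Join $E_0$ to $E_1$ by a polygon in the open set $\mathcal S$. By Lemma 6, each side is arbitrarily close to a finite sum of traces. Since $\Psi_{\omega,v}/n=\Psi_{\omega,v/\sqrt n}$, we can run through this sum $n$ times with each trace divided by $n$. For large $n$ the resulting path stays close to the side.

We obtain traces $\Psi_k=\Psi_{\omega_k,v_k}$, for $0\le k<m$, such that the polygon starting at $E_0$ with these sides lies in $\mathcal S$ and ends within $\delta/2$ of $E_1$.

Choose a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and put $\theta(\sigma)=\int_{-\infty}^\sigma\chi^2$. We parametrize the polygon by

$$P(\sigma)=E_0+\sum_k\theta(\sigma-k)\,\Psi_k .$$

Its image is a compact subset of $C(\Omega^2)$.

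### 9.2 Second step: the current

Fix $\eta>0$. In what follows, constants $C$ depend on the polygon but not on $\eta$ or $\varepsilon$. Constants $C_\eta$ may also depend on $\eta$.

Extend $v_k$ by zero to $W$. For $h_k,h_k'\in C_c(W)$, put

$$V_k(\sigma)=\chi(\sigma-k)\big(v_k+h_k+\theta(\sigma-k)h_k'\big),\qquad H_k(\sigma)=\big(1+i\omega_k\tau-K_{i\omega_k}^{P(\sigma)}\big)V_k(\sigma).$$

On $\Omega$ we have

$$H_k(\sigma)=\chi(\sigma-k)\Big[\big(g_k-K^0_{i\omega_k}h_k\big)+\theta(\sigma-k)\big(g_k'-K^0_{i\omega_k}h'_k\big)\Big],$$

where

$$g_k=\big(1+i\omega_k\tau-K_{i\omega_k}^{P(k)}\big)v_k,\qquad g_k'(x)=-\int_\Omega\Psi_k(x,y)\,e^{-i\omega_kr}v_k(y)\,dy .$$

Both functions are continuous on $\Omega$. By Corollary 2(b), we can choose $h_k$ and $h_k'$ so that $|H_k|\le\eta$ on $\Omega$. Define

$$U(t)=\varepsilon\sum_k\operatorname{Re}\big(V_k(\varepsilon^2t)e^{i\omega_kt}\big),\qquad I(t)=\varepsilon\,1_W\sum_k\operatorname{Re}\big(H_k(\varepsilon^2t)e^{i\omega_kt}\big).$$

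The envelopes vary on the time scale $\varepsilon^{-2}$ and the delays are bounded. Therefore

$$\big\|\tau\partial_tU+U-\mathcal K^{P(\varepsilon^2t)}U-I\big\|\le\eta\varepsilon+C_\eta\varepsilon^3.\tag{7}$$

We have $|U|+|I|\le C_\eta\varepsilon$ on $X$. On $\Omega$, however, $U$ does not depend on $\eta$, and $|U|\le C\varepsilon$.

### 9.3 Third step: a stability estimate

By compactness there is $\gamma\in(0,1/\tau)$ such that $R^{P(\sigma)}(s)$ exists on $L^2$ for $\operatorname{Re}s\ge-\gamma$ and all $\sigma$, with norm at most $C/(1+|s|)$. The operator $K_s^{P(\sigma)}$ maps $L^2$ to bounded functions. In the identity

$$R=(1+\tau s)^{-1}+(1+\tau s)^{-1}K_sR,$$

the last term is therefore $O((1+|s|)^{-2})$ as an operator on bounded functions.

Let $e$ solve $\tau\partial_te+e-\mathcal K^{P(\sigma)}e=g$ with zero past. Laplace inversion along $\operatorname{Re}s=-\gamma$ gives

$$\|e(t)\|\le C\int_0^te^{-\gamma(t-t')}\|g(t')\|\,dt'.\tag{8}$$

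Now replace $P(\sigma)$ by the slowly varying kernel $P(\varepsilon^2t')$. Freezing this kernel at time $t$ adds a forcing of size at most $C\varepsilon^2(t-t')\sup_{[0,t]}\|e\|$. For small $\varepsilon$ this term can be absorbed, and

$$\sup_{[0,t]}\|e\|\le C\sup_{[0,t]}\|g\|.\tag{9}$$

### 9.4 Fourth step: following the path

Let

$$a(t)=\varepsilon^{-1}\sup_{t'\le t}\|u(t')-U(t')\|,\qquad b(t)=\sup_{0\le t'\le t}\|E(t')-P(\varepsilon^2t')\| .$$

We work for $t\le t_1=m/\varepsilon^2$, as long as $a,b\le1$.

The difference $u-U$ solves the slowly varying linear equation. Its forcing consists of the residual in (7) and of

$$\mathcal K^{E(t)}\big(f(u)-u\big)+\big(\mathcal K^{E(t)}-\mathcal K^{P(\varepsilon^2t)}\big)u .$$

The first term is at most $C_\eta\varepsilon^2$. The second involves $u$ only on $\Omega$, so it is at most $C\varepsilon b$. By (9),

$$a\le C(\eta+b)+C_\eta\varepsilon.\tag{10}$$

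On $\Omega$ we have $|\rho-U|\le\varepsilon a+C\varepsilon^2$. Replace $\rho$ by $U$ in (3) and freeze the envelopes at time $t$. This gives

$$\partial_tE=\varepsilon^2\sum_k\chi(\varepsilon^2t-k)^2\Big(\Psi_k+\operatorname{Re}\big(\Xi_ke^{2i\omega_kt}\big)\Big)+O\big(\varepsilon^2(a+\varepsilon)\big),$$

where the $\Xi_k$ are fixed bounded kernels and the constants do not depend on $\eta$.

The terms in $\Psi_k$ add up to $\partial_t[P(\varepsilon^2t)]$. After an integration by parts, the oscillating terms contribute $O(\varepsilon^2)$ to $E$. Hence

$$b(t)\le C\varepsilon^2\int_0^ta(t')\,dt'+C\varepsilon.\tag{11}$$

By (10), (11) and Gronwall's lemma,

$$a+b\le C\eta+C_\eta\varepsilon .$$

Choose $\eta$ small and then $\varepsilon$ small. The conditions $a,b\le1$ then hold up to $t_1$, and so does this estimate.

### 9.5 Fifth step: persistence

The current vanishes after $t_1$. Write (1) as $\tau\partial_tu+u-\mathcal K^{P(m)}u=g$. Before $t_1$ we have $\|g\|\le C_\eta\varepsilon$. After $t_1$, as long as $b$ and $u$ are small,

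$$\|g(t)\|\le C\Big(b(t)+\sup_{[0,t]}\|u\|\Big)\sup_{[t-\operatorname{diam}X,\,t]}\|u\| .$$

Apply (8) with the weight $e^{\gamma(t-t_1)_+/2}$. As long as the bracket stays below a small constant independent of $\eta$ and $\varepsilon$, we obtain

$$\|u(t)\|\le C_\eta\varepsilon\,e^{-\gamma(t-t_1)/2},\qquad\|\partial_tE(t)\|\le C_\eta\varepsilon^2e^{-\gamma(t-t_1)/2}.$$

These bounds keep the bracket small for all time. Thus $u\to0$, and $E$ converges to a limit with $\|E_\infty-P(m)\|\le C\eta+C_\eta\varepsilon$. Decreasing $\eta$ and then $\varepsilon$ proves Theorem 7. ∎

## 10 Conclusion

Under the assumptions of Section 3, a planar neural field behaves as a hologram in a precise sense. One patch determines all firing rates and all connections. Interference driven from that patch can approximately write, join or erase connected groups, provided the target lies in the stable component of the initial state. These properties come from the nonlocal term that the conduction delay creates in two dimensions.

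Three questions remain open.

The first is cost. The operator from the patch to the rest of the field is compact, so reconstruction is ill-posed, and the writing protocol may need very precise stimuli over very long times. We do not claim that a brain uses these procedures.

The second is whether writing remains possible when the synapses of the patch are plastic too, or when the rule has the soft bounds of [1].

The third is whether the finite recording time of Theorem 3(b) suffices for every admissible background.

# Appendix 1 Proof of Theorem 1

We place a small disc against the support of $\mu$ and show that the support cannot in fact touch it.

### First step: localization

Suppose that $S=\operatorname{supp}\mu$ is nonempty. The function $\mathsf k\mu$ is analytic on $\mathcal O\setminus S$, so it vanishes on a component $\mathcal U$ of this set. Since $\mathcal O$ is connected, $\mathcal U$ has a boundary point in $S$. Take $q'\in\mathcal U$ close to that point, and let $p$ be a point of $S$ nearest to $q'$. For $q$ on the open segment from $q'$ to $p$, the open disc with centre $q$ and radius $|p-q|$ lies in $\mathcal U$. Its closure meets $S$ only at $p$.

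Identify the plane with $\mathbb C$, and put $x=q+(p-q)z$ and $y=q+(p-q)\zeta$. The disc becomes the unit disc $\mathbb D$, and $p$ becomes $1$. After division of $\mathsf k$ by a constant, its singular part is $|z-\zeta|\,B(z,\bar z,\zeta,\bar\zeta)$, where

$$B(z,w,\zeta,\zeta')=\sum_{\alpha=(j,k,j',k')}B_\alpha\, z^jw^k\zeta^{j'}\zeta'^{\,k'},\qquad B_0=1 .$$

As $q\to p$, the function $B$ tends to $1$ uniformly on every fixed polydisc. We fix $q$ so close to $p$ that the decomposition of $\mathsf k$ holds for $|z|,|\zeta|<3$ and

$$\sum_{\alpha\ne0}8^{|\alpha|}|B_\alpha|\le\tfrac12.\tag{12}$$

Let $\nu$ be the restriction of $\mu$ to $\{|\zeta|\le2\}$. The contributions of $\mathsf A$ and of $\mu-\nu$ to $\mathsf k\mu$ are analytic for $|z|<2$. Since $\mathsf k\mu=0$ on $\mathbb D$, the function

$$\int|z-\zeta|\,B(z,\bar z,\zeta,\bar\zeta)\,d\nu(\zeta),\qquad z\in\mathbb D,\tag{13}$$

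has a real-analytic extension to $|z|<2$.

### Second step: decay of the Taylor coefficients

Let

$$G=\{|z|<3\}\setminus\{t\zeta:\ t\ge1,\ \zeta\in\operatorname{supp}\nu\},$$

and let $G^*$ be its image under conjugation. Both sets are open and star-shaped, and both contain $\overline{\mathbb D}\setminus\{1\}$. With principal square roots,

$$\mathcal F(z,w)=\int|\zeta|\,(1-z/\zeta)^{1/2}(1-w/\bar\zeta)^{1/2}\,B(z,w,\zeta,\bar\zeta)\,d\nu(\zeta)$$

is bounded and holomorphic on $G\times G^*$. For $z\in\mathbb D$, the value $\mathcal F(z,\bar z)$ equals (13).

Complexifying the extension of (13) gives a bounded holomorphic function on $D\times D$, for a small disc $D$ centred at $1$. It agrees with $\mathcal F$ on $(D\cap\mathbb D)^2$, because the two functions agree where $w=\bar z$.

Expand

$$\mathcal F(z,w)=\sum_mc_m(w)z^m=\sum_{m,n}c_{mn}z^mw^n .$$

Cauchy's estimate gives $|c_m|\le C$ on $G^*$. For $w\in D\cap\mathbb D$, the function $\mathcal F(\cdot,w)$ continues across every point of the unit circle, in discs and with bounds independent of $w$. It therefore extends to a fixed larger disc, and

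$$|c_m(w)|\le C(1+\epsilon)^{-m}\qquad(w\in D\cap\mathbb D)$$

for some $\epsilon>0$.

The set $\overline{\mathbb D}\setminus D$ is compact in the connected set $G^*$. By the two-constants theorem, $c_m$ decays exponentially in $m$ on that set too, uniformly in $w$. So there is $\theta<1$ with $|c_m|\le C\theta^{2m}$ on all of $\mathbb D$, and hence $|c_{mn}|\le C\theta^{2m}$. Exchanging $z$ and $w$, increasing $\theta$ if necessary, and taking the geometric mean gives

$$|c_{mn}|\le C\theta^{m+n}.\tag{14}$$

### Third step: decay of the moments

Write $(1-z)^{1/2}=\sum b_mz^m$. The recursion $b_m=b_{m-1}(m-\frac32)/m$ shows that

$$b_m\ne0,\qquad|b_m|\asymp(1+m)^{-3/2},\qquad|b_{m-j}/b_m|\le4^j .$$

For $m,n\in\mathbb Z$, put $M_{mn}=\int|\zeta|\,\zeta^{-m}\bar\zeta^{-n}\,d\nu$. Expanding $\mathcal F$ gives, for $m,n\ge0$,

$$M_{mn}=\frac{c_{mn}}{b_mb_n}-\sum_{\substack{\alpha\ne0\\ j\le m,\ k\le n}}B_\alpha\,\frac{b_{m-j}\,b_{n-k}}{b_m\,b_n}\,M_{m-j-j',\,n-k-k'}.\tag{15}$$

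Fix $\vartheta$ with $\max(\theta,\frac12)<\vartheta<1$, and define

$$\pi_{mn}=\vartheta^{\max(0,\min(m,n))}\;2^{\max(0,-m)+\max(0,-n)} .$$

Lowering either index by one multiplies $\pi_{mn}$ by at most $2$. We claim that $|M_{mn}|\le C_1\pi_{mn}$ for all $m,n$.

If $\min(m,n)<0$, this holds as soon as $C_1$ is at least twice the total variation of $\nu$, because $1\le|\zeta|\le2$ on the support.

For $m,n\ge0$ we use induction on $m+n$. By (14), the first term of (15) is at most $C_2\pi_{mn}$ in modulus. Every moment in the sum has either a negative index or a smaller sum of indices. By (12), the sum is therefore at most

$$\sum_{\alpha\ne0}|B_\alpha|\,4^{j+k}\,2^{|\alpha|}\,C_1\pi_{mn}\le\tfrac12C_1\pi_{mn}.$$

The claim follows if also $C_1\ge2C_2$.

### Fourth step: the support

For $l\in\mathbb Z$, let $\nu_l$ be the image of the measure $|\zeta|\zeta^{-l}\nu$ under $\zeta\mapsto|\zeta|^{-2}\in[\frac14,1]$. Its $n$-th moment is $M_{n+l,n}=O(\vartheta^n)$. Its Cauchy transform thus continues holomorphically to the exterior of the disc of radius $\vartheta$. By Stieltjes inversion, $\nu_l$ vanishes on $(\vartheta,1]$.

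It follows that $\nu$ annihilates every function $e^{il\arg\zeta}g(|\zeta|)$ with $g$ continuous and supported in $|\zeta|<\vartheta^{-1/2}$. By uniform approximation with trigonometric polynomials in $\arg\zeta$, the measure $\nu$ vanishes on $|\zeta|<\vartheta^{-1/2}$. This set is a neighbourhood of $1$, which contradicts $p\in S$. ∎

# Appendix 2 Proof of Lemma 6

The sums in the lemma form a convex cone. By the separation theorem, it suffices to show that a real $\phi\in L^2(\Omega^2)$ is zero if

$$\iint\phi\,\Psi_{\omega,v}\ge0\qquad\text{for all allowed }\omega\text{ and all }v.\tag{16}$$

We write $N\succeq0$ when $N$ is the kernel of a positive semidefinite operator.

### First step: positive kernels

For $N\in L^2(\Omega^2)$, define the entire function $F_N(a)=\iint Ne^{-ar}$. In the plane, the kernels $k^{j+1}r^je^{-kr}$ are bounded in $L^2(\Omega^2)$ and tend weakly to zero as $k\to\infty$. Hence

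$$kF_N(k)\to0,\qquad k^2F_N'(k)\to0.\tag{17}$$

If $N\succeq0$, then $S_N(\xi)=\iint N(x,y)e^{i\xi\cdot(x-y)}\ge0$. For $\operatorname{Re}a>0$, Fourier inversion gives

$$F_N(a)=\frac1{2\pi}\int_{\mathbb R^2}\frac{a\,S_N(\xi)}{(a^2+|\xi|^2)^{3/2}}\,d\xi .$$

Two consequences follow for $N\succeq0$ and $k>0$.

(i) The function $k^2F_N(k)$ is nonnegative and nondecreasing. If it vanishes at some $k$, then $S_N=0$. The positive operator $N$ then annihilates every plane wave, so $N=0$.

(ii) We have $|F_N(a)|\le CF_N(k)$ for $|a-k|\le k/2$, because $\operatorname{Re}a^2\ge k^2/8$ there.

### Second step: the symmetric part

Let $\varphi(x,y)=-\frac12\big(\phi(x,y)+\phi(y,x)\big)$. From (6), $\operatorname{Im}\Lambda(\omega)>0$, and

$$\beta(\omega):=-\frac{\operatorname{Re}\Lambda(\omega)}{\operatorname{Im}\Lambda(\omega)}=O(1/\omega)\qquad(\omega\to\infty).$$

Taking $v$ real in (16) gives

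$$N_\omega:=\varphi\;\frac{\sin\omega r+\beta(\omega)\cos\omega r}{\omega}\succeq0.\tag{18}$$

Suppose first that $\beta(\omega_0)=0$. Then $N_{\omega_0}/r\in L^2$, and (17) applied to this kernel gives $k^2F_{N_{\omega_0}}(k)\to0$. By (i), $N_{\omega_0}=0$, and so $\varphi=0$. Only the frequency $\omega_0$ has been used.

In the general case, observe that $\Lambda$ is the Fourier transform of the window

$$L(t)=A_+e^{t/\tau_+}1_{t<0}-A_-e^{-t/\tau_-}1_{t>0}.$$

Hence

$$\frac1\pi\int_0^\infty e^{-\epsilon\omega}\operatorname{Re}\big[\Lambda(\omega)e^{i\omega r}\big]\,d\omega$$

is the Poisson integral of $L$. As $\epsilon\to0$, it converges boundedly to $-A_-e^{-r/\tau_-}$ for $r>0$. Integrating (16) in $\omega$ for real $v$ therefore gives

$$\psi:=\varphi\,e^{-r/\tau_-}\succeq0 .$$

Put $F=F_\varphi$, so that $F(a)=F_\psi(a-1/\tau_-)$. By (i) and (ii), for large $k$ we have $F(k)\ge0$ and $|F(a)|\le CF(k)$ on $|a-k|\le k/3$. From (18),

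$$F_{N_\omega}(a)=\frac{F(a-i\omega)-F(a+i\omega)}{2i\omega}+\frac{\beta(\omega)}{2\omega}\big(F(a-i\omega)+F(a+i\omega)\big).$$

Choose $\omega=k^{3/4}$. For $|a-k|\le k/10$, Taylor's formula and Cauchy's estimates give

$$F_{N_\omega}(a)=-F'(a)+O\big((\omega^2k^{-3}+\omega^{-2})F(k)\big)=-F'(a)+O\big(k^{-3/2}F(k)\big).$$

Multiply by $a^2$ and differentiate at $a=k$, keeping $\omega$ fixed. The derivative of the left side is nonnegative by (i). Cauchy's estimate for the error term then yields

$$\big(k^2F'(k)\big)'\le Ck^{-1/2}F(k)\qquad\text{for all large }k.\tag{19}$$

Let $Q(k)=\sup_{t\ge k}tF(t)$, which is finite by (17). For $t\ge k$, integrate (19) twice from $t$ to infinity and use (17). We obtain

$$-t^2F'(t)\le CQ(k)\,t^{-1/2},\qquad F(t)\le CQ(k)\,t^{-3/2}.$$

Thus $Q(k)\le Ck^{-1/2}Q(k)$, and $Q(k)=0$ for large $k$. By (i), $\psi=0$, and again $\varphi=0$.

### Third step: the antisymmetric part

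We now know that $\phi$ is antisymmetric. Fix an allowed frequency $\omega$. Since $\Psi_{\omega,\bar v}(x,y)=\Psi_{\omega,v}(y,x)$, inequality (16) is an equality. Taking $v=v_1+iv_2$ with $v_1,v_2$ real gives

$$\iint\phi(x,y)\,\operatorname{Im}\big[\Lambda(\omega)e^{i\omega r}\big]\,v_1(x)v_2(y)\,dx\,dy=0 .$$

As $v_1$ and $v_2$ are arbitrary, $\phi\,\operatorname{Im}[\Lambda(\omega)e^{i\omega r}]=0$. The second factor vanishes only on a null set, so $\phi=0$. ∎
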